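\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ts}{\tau^\star}
\newcommand{\ks}{{\kappa^\star}}
\newcommand{\hS}{\widehat S}
\newcommand{\tS}{\widetilde S}

\title{\textbf{Post Hoc Attribution of Change-Points with Oracle Power and No Localization Assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to test whether a block of coordinates changes at a change-point that was located from the same data. Ouerfelli, Arlot, Bleakley and Pamphile obtain level $\alpha_0+\alpha_1$ from any two-sample test of level $\alpha_1$, assuming a known localization radius and a minimal spacing. We obtain this level with neither assumption, and we also treat an unknown number of change-points. When the changes are detectable, the power is at least, up to $\alpha_0$, that of the oracle test deprived of $O(\Delta^{-2}\log(e/\alpha_0))$ observations, where $\Delta$ is the kernel jump size. This number does not depend on the sample size $n$, and its order is optimal. In a Gaussian benchmark, our test loses $O(n^{-1}\log n)$ in power against the oracle, while any test that relies only on the block, an estimated location and a localization radius loses at least a multiple of $n^{-2/3}$.
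\end{abstract}

\section{Introduction}

After a change has been found in a multivariate time series, one usually wants to know which coordinates took part in it. If the change-points were known, a two-sample test on the two adjacent segments would answer the question. We call this the oracle test. With estimated change-points, the segments depend on the data, and the same test can reject far too often.

The closest work to ours is that of Ouerfelli, Arlot, Bleakley and Pamphile \cite{OABP}. Their grid-based two-sample test (GTST) runs a level-$\alpha_1$ test on all plausible pairs of segments on a grid, and rejects if every one of these tests does. They prove that GTST has level $\alpha_0+\alpha_1$, and likewise for a hold-out method. The detector must find the right number of change-points and locate them within a known radius $\delta_n$ with probability $1-\alpha_0$, and the change-points must be well separated. The available radius depends on the unknown jump sizes, so their implementation uses a plug-in value that the theorem does not cover. They list power guarantees and an unknown number of change-points as open problems.

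A second line of work protects against all detectors at once, by calibrating a maximum over locations. It includes TUNE \cite{TUNE}, ART \cite{ART} and, for coordinate attribution in a fixed window, ARM \cite{ARM}. No radius is needed, but the cost of the maximum is paid even when the location is obvious. Wei, Bao, Ren and Chen \cite{POIS} control a false discovery rate over intervals by odd/even splitting. They recover part of the lost power through conditional e-values, which they compute using the local structure of certain detectors.

Other results need a model. Conditional tests are available for Gaussian or asymptotically Gaussian statistics \cite{JFW,AKM}. In regression with strong breaks, estimating the dates is asymptotically harmless \cite{BP}. We know of no finite-sample, nonparametric result that transfers both the level and the power of an arbitrary oracle test to estimated segments.

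We prove such a result. The idea is to delete a short interval around each change, chosen so that, with high probability, \emph{the deleted observations alone determine what is deleted}. The remaining data then behave as fresh samples, and one two-sample test suffices. Our contributions are as follows.
\begin{enumerate}
\item Given the number of change-points, which is also an input of GTST, a simple procedure has level $\alpha_0+\alpha_1$ with no localization or spacing assumption. It satisfies an oracle inequality for power under the signal condition used in \cite{OABP} (Theorem~\ref{thm:nit}).
\item Our main result, Theorem~\ref{thm:main}, concerns a second procedure. It has the same level, keeps an error guarantee when the number of change-points is unknown, and deletes only $O(\Delta^{-2}\log(e/\alpha_0))$ observations without knowing $\Delta$.
\item This order is optimal. Moreover, in a Gaussian benchmark the power lost against the oracle is optimal up to a logarithm among all tests, and polynomially smaller than for GTST, ARM or odd/even splitting (Theorem~\ref{thm:bench}).
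\end{enumerate}

Several ingredients are borrowed. Scanning the narrowest intervals first is due to \cite{NOT,NSP}, and multiscale homogeneity constraints are as in \cite{SMUCE}. That a detectable change can be localized at a rate free of $n$ is a theme of \cite{VFLR}. Spending $\alpha_0$ to restrict attention to plausible values goes back to \cite{BB}; see \cite{ZF} for selective inference. Our detached pairs are a discrete relative of stopping sets \cite{Roz}. The new step is to show that a selection made with all the data agrees, outside an event of probability $\alpha_0$, with one made from the deleted data only.

\paragraph{Outline.} Section~\ref{sec:back} fixes the setting. Section~\ref{sec:methods} describes and analyzes the two procedures, Section~\ref{sec:bench} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open. Longer proofs are in the appendices.

\section{Background}\label{sec:back}

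\subsection{Definition of parameters}

We write $(a,b]$ for the set of integers $t$ with $a<t\le b$, and call such sets intervals. Let $X_1,\dots,X_n$ be independent with values in $\mathcal X$. Let $0=\ts_0<\dots<\ts_\ks=n$ be such that $X_t\sim P_{(i)}$ on $(\ts_{i-1},\ts_i]$, with $P_{(i)}\ne P_{(i+1)}$. Every independent sequence has this form. An interval \emph{straddles} $\tau$ if it contains $\tau$ and $\tau+1$. It is \emph{homogeneous} if it straddles none of $\ts_0,\dots,\ts_\ks$.

Fix a kernel $k$ with $k(x,x)\le1$ and a measurable feature map $\varphi$ into a separable Hilbert space. Set $\xi_t=\varphi(X_t)$ for $t\in(0,n]$. For all other integers $t$, let $\xi_t$ be one fixed unit vector orthogonal to that space. With this padding, the two ends of the series can be treated as change-points. Put $\mu_t=\EE\xi_t$ and $\varepsilon_t=\xi_t-\mu_t$. For $0\le i\le\ks$, define
\[
\Delta_i=\|\mu_{\ts_i+1}-\mu_{\ts_i}\|,\qquad m_i=\min(\ts_i-\ts_{i-1},\ \ts_{i+1}-\ts_i),
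\]
with $\ts_{-1}=-\infty$ and $\ts_{\ks+1}=+\infty$. Note that $\Delta_i\le2$ and $\Delta_0,\Delta_\ks\ge1$. A bar denotes an average, as in $\bar\xi_I$. For integers $h\ge1$ and $a$, let
\[
W(h,a)=\sum_{t\in(a,a+h]}\xi_t-\sum_{t\in(a-h,a]}\xi_t .
\]

Let $Z_t=\phi(X_t)$ be the block of interest, with law $P^\phi_{(i)}$ on segment $i$. For $1\le i_0\le\ks-1$, the hypothesis and the oracle segments are
\[
H_0^\phi:\ P^\phi_{(i_0)}=P^\phi_{(i_0+1)},\qquad S^{\star-}=(\ts_{i_0-1},\ts_{i_0}],\qquad S^{\star+}=(\ts_{i_0},\ts_{i_0+1}].
\]
Throughout, $\alpha_0,\alpha_1\in(0,1)$.

\subsection{Assumptions and properties related to change-point detection}

Theorem~3 of \cite{OABP} states that GTST tests $H_0^\phi$ at level $\alpha_0+\alpha_1$ under two assumptions.
\begin{itemize}
\item[(A1)] With probability at least $1-\alpha_0$, the detector returns $\ks$ segments and every change-point is within a known distance $\delta_n$ of an estimated one.
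\item[(A2)] Every true segment is longer than $2\delta_n$ (than $\delta_n$ if $\ks=2$).
\end{itemize}
For kernel change-point detection, \cite{OABP} takes (A1) from \cite[Theorem~3.1]{GA}, which provides the radius
\begin{equation}\label{eq:GA}
\delta_n=\frac{148\,\ks\log(en/\alpha_0)}{\min_{0<i<\ks}\Delta_i^2}
\quad\text{when every segment is longer than }(\ks+1)\delta_n.
\end{equation}
We assume neither (A1) nor (A2). We use only the following standard bound.

\begin{lemma}\label{lem:conc}
For distinct integers $t_1,t_2,\dots$, fixed signs $\sigma_j$, and reals $L\ge1$, $z\ge4$,
\[
\PP\Big(\max_{\ell\le L}\Big\|\sum_{j\le\ell}\sigma_j\varepsilon_{t_j}\Big\|>\sqrt{3Lz}\Big)\le e^{4-z}.
\]
\end{lemma}
See Appendix~\ref{app:conc} for the proof.

\subsection{Post hoc attribution from detached segments}

A \emph{pair} $S=(S^-,S^+)$ consists of two disjoint subsets of $(0,n]$. Let $T$ be any two-sample test with level $\alpha_1$ for independent i.i.d.\ samples of any sizes. It may use randomness independent of the data. Write $T(S)\in\{0,1\}$ for its decision on $(Z_t)_{t\in S^-}$ and $(Z_t)_{t\in S^+}$, with $T(S)=0$ if either set is empty.

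A pair is \emph{null} if all $Z_t$ with $t\in S^-\cup S^+$ have the same law. It is \emph{$r$-accurate} if $S^\pm\subseteq S^{\star\pm}$ and $|S^{\star\pm}\setminus S^\pm|\le r$. Define
\[
\pi(r)=\min\{\PP(T(A)=1): A\text{ is a deterministic $r$-accurate pair}\}.
\]
Thus $\pi(0)$ is the power of the oracle test, and $\pi(r)$ is its least power after removing at most $r$ observations from each sample.

A random pair $\tS$ is \emph{detached} if, for every pair $A$, the event $\{\tS=A\}$ is determined by $(X_t)_{t\notin A^-\cup A^+}$. The definition of $\tS$ may involve the unknown law of the data.

\begin{lemma}\label{lem:detached}
If $\tS$ is detached, then for every $r\ge0$,
\[
\PP\big(\tS\text{ is null},\,T(\tS)=1\big)\le\alpha_1,\qquad
\PP\big(\tS\text{ is $r$-accurate},\,T(\tS)=0\big)\le1-\pi(r).
\]
\end{lemma}
\begin{proof}
For each $A$, the event $\{\tS=A\}$ is independent of $T(A)$. Sum over the null pairs $A$ for the first bound, and over the $r$-accurate pairs for the second.
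\end{proof}

\section{Methods (post hoc procedures)}\label{sec:methods}

\subsection{Narrowest-Interval Test (NIT)}

\subsubsection{Method description}

Here $\ks$ is known. For each nonempty interval $I\subseteq(0,n]$, let $\chi_I\in\{0,1\}$ be a function of $(X_t)_{t\in I}$, such that
\begin{equation}\label{eq:fwer}
\PP(\chi_I=1\text{ for some homogeneous }I)\le\alpha_0 .
\end{equation}
This is a matter of calibration and restricts neither jump sizes nor spacings. Bonferroni-corrected permutation tests satisfy it. So does the kernel choice
\begin{equation}\label{eq:chi}
\chi_I=1\iff I=(a-h,a+h]\text{ with }\|W(h,a)\|>\sqrt{6h\gamma_n},\qquad \gamma_n=4+\log\frac{n^2}{4\alpha_0}.
\end{equation}
Indeed, $(0,n]$ contains at most $n^2/4$ intervals of even length. By Lemma~\ref{lem:conc}, with probability at least $1-\alpha_0$ they all satisfy
\begin{equation}\label{eq:Wevent}
\|W(h,a)-\EE W(h,a)\|\le\sqrt{6h\gamma_n}.
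\end{equation}
Write $3I$ for the interval $I$ extended by $|I|$ points on each side.

\begin{algo}[NIT]\leavevmode
\begin{enumerate}
\item Scan the intervals by increasing length, breaking ties from left to right. Keep $I$ if $\chi_I=1$ and $I$ meets no interval kept earlier.
\item Return $0$ unless exactly $\ks-1$ intervals are kept. Otherwise call them $I_1,\dots,I_{\ks-1}$ from left to right, and set $I_0=\{0\}$ and $I_\ks=\{n+1\}$.
\item Delete $U=3I_1\cup\dots\cup3I_{\ks-1}$. Let $\hS^-$ be what remains between $I_{i_0-1}$ and $I_{i_0}$, and $\hS^+$ what remains between $I_{i_0}$ and $I_{i_0+1}$. Return $T(\hS)$.
\end{enumerate}
\end{algo}
If the algorithm stops at step 2, we set $\hS=(\varnothing,\varnothing)$.

\subsubsection{Theoretical analysis}

\begin{lemma}\label{lem:nit}
There is a detached pair $\tS$ with $\tS^\pm\subseteq S^{\star\pm}$ such that $\hS=\tS$ whenever $\chi_I=0$ for all homogeneous $I$.
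\end{lemma}
See Appendix~\ref{app:nit} for the proof.

\begin{theorem}\label{thm:nit}\leavevmode
\begin{enumerate}
\item NIT is a test of $H_0^\phi$ with level $\alpha_0+\alpha_1$.
\item Use \eqref{eq:chi}. For $0<i<\ks$, suppose $\Delta_i>0$ and let $h_i=\lfloor24\gamma_n/\Delta_i^2\rfloor+1$. Let $h_0=h_\ks=0$. If $\ts_i-\ts_{i-1}\ge4(h_{i-1}+h_i)$ for $1\le i\le\ks$, then NIT rejects with probability at least
\[
\pi\Big(8\max_{|i-i_0|\le1}h_i\Big)-\alpha_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Under $H_0^\phi$, the pair $\tS$ of Lemma~\ref{lem:nit} is null. Part 1 follows from \eqref{eq:fwer} and Lemma~\ref{lem:detached}.

For part 2, work on the event \eqref{eq:Wevent}. No homogeneous interval is kept, and $\hS=\tS$. For $0<i<\ks$, the interval $K_i=(\ts_i-h_i,\ts_i+h_i]$ has $\chi_{K_i}=1$, because $h_i\Delta_i>2\sqrt{6h_i\gamma_n}$. So $K_i$ is kept, or it meets an interval kept earlier. In either case, some kept interval of length at most $2h_i$ lies in $(\ts_i-3h_i,\ts_i+3h_i]$. It must straddle $\ts_i$, and it straddles no other change-point. Disjoint intervals cannot straddle the same point, so exactly $\ks-1$ intervals are kept, and $3I_i\subseteq(\ts_i-4h_i,\ts_i+4h_i]$. Hence $\hS$ has the stated accuracy, and Lemma~\ref{lem:detached} applies.
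\end{proof}

\begin{remark}[Constants]
With $\delta_n$ as in \eqref{eq:GA}, we have $4h_i\le(96\gamma_n+16)/\Delta_i^2\le296\log(en/\alpha_0)/\Delta_i^2\le\delta_n$ for $0<i<\ks$. So under the signal condition in \eqref{eq:GA}, NIT has power at least $\pi(2\delta_n)-\alpha_0$, although it never uses $\delta_n$.
\end{remark}

NIT has two limitations. It deletes order $\Delta_i^{-2}\log n$ observations, and its proof needs every change-point to be found. The next procedure removes both.

\subsection{Local-Cut Test (LCT)}

\subsubsection{Method description}

LCT has two stages. The first uses all the data to find three clear jumps with no visible change between them. The second recomputes each location by a rule whose outcome, as we shall prove, does not depend on which first-stage solution was used. Set
\[
\gamma=8+\log(1/\alpha_0),\qquad \lambda=10^5\gamma,\qquad
w(\ell)=\sqrt{\frac{3(\gamma+2\log(n/\ell))}{\ell}}\quad(0<\ell\le n).
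\]
The function $w$ is decreasing. A \emph{cell} is an interval $(jg,(j+1)g]$, where $j\in\mathbb Z$ and $g\in\{1,2,4,\dots\}$, $g\le n$. An interval is \emph{flat} if
\[
\|\bar\xi_B-\bar\xi_{B'}\|\le w(|B|)+w(|B'|)
\]
for all cells $B,B'$ that it contains. Subintervals of a flat interval are flat.

\paragraph{Steps.} Take an integer $0\le s\le n$ and a cell length $g$. Let $u^-$ be the average of $\xi$ over the last cell of length $g$ in $(s-2g,s]$, and $u^+$ its average over the first such cell in $(s,s+2g]$. Put $D=\|u^+-u^-\|$ and $b=\lambda/D^2$. We call $(s,g)$ a \emph{step} if:
\begin{itemize}
\item[(S1)] $D\ge1000\,w(g)$;
\item[(S2)] $(s-6g,s]$ and $(s,s+6g]$ are flat;
\item[(S3)] for $1\le\ell\le6g$, both $\sum_{t\in(s-\ell,s]}(\xi_t-u^-)$ and $\sum_{t\in(s,s+\ell]}(\xi_t-u^+)$ have norm at most $\frac{D}{100}\max(\ell,3b)$.
\end{itemize}
The \emph{core} of the step is $(s-2g,s+2g]$. From $D\le2$ and (S1),
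\begin{equation}\label{eq:b}
100\le b\le g/30 .
\end{equation}

\paragraph{Cuts.} Call $(h,a)$ \emph{active} if $\|W(h,a)\|^2\ge\lambda h$. This notion does not refer to any step. Given a step, let $(\hat h,\hat a)$ be the first active element, in lexicographic order, of
\[
\mathcal B=\{(h,a)\in\mathbb Z^2:\ b/2\le h\le2b,\ |a-s|\le b\}.
\]
The \emph{cut} of the step is $(\hat a-4\hat h,\hat a+4\hat h]$. Lemma~\ref{lem:cut} shows that it exists.

\paragraph{Frames.} A \emph{frame} consists of three steps $(s_j,g_j)$, $s_1<s_2<s_3$, with disjoint cores and such that $(s_1,s_2]$ and $(s_2,s_3]$ are flat. Its \emph{segments} are the two gaps between its three cuts. It is \emph{anchored} at $t$ if its middle core contains $t$. It has \emph{rank} $i_0$ if there are $i_0-1$ disjoint non-flat intervals to the left of its first core, and $\ks-i_0-1$ to the right of its third core.

\begin{algo}[LCT]\leavevmode
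\begin{enumerate}
\item Select a frame by any measurable rule based on the data. Return $0$ if none is selected.
\item Compute its segments $\hS=(\hS^-,\hS^+)$, and return $T(\hS)$.
\end{enumerate}
\end{algo}
Two selection rules are of particular interest.
\begin{itemize}
\item[(R1)] Given $\ks$ and $i_0$, select a frame of rank $i_0$ if there is one.
\item[(R2)] Given a location $\hat\tau$ from any detector, select a frame anchored at $\hat\tau$ if there is one.
\end{itemize}
Rule (R2) does not use $\ks$. There are $O(n\log n)$ candidate steps and all norms are functions of the Gram matrix, so both rules run in polynomial time.

\subsubsection{Theoretical analysis for localization phase}

\begin{lemma}\label{lem:cut}
For every step, $\mathcal B$ contains an active element, and
\[
0.7\,b\le\hat h\le1.25\,b,\qquad|\hat a-s|\le0.3\,b .
\]
In particular, the cut straddles $s$, its endpoints $\hat a\pm4\hat h$ are within $5.3\,b$ of $s$, and it lies in the core.
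\end{lemma}
See Appendix~\ref{app:cut} for the proof.

We control the noise globally and near given points. Let $\Omega_0\subseteq\mathcal X^n$ be the set of data vectors for which $\|\bar\varepsilon_B\|\le w(|B|)$ for every cell $B$. For $\theta\in\mathbb Z$ and $0<d\le2$, let $\mathcal E(\theta,d)$ be the event that, for all $\ell\ge1$,
\[
\Big\|\sum_{t\in(\theta-\ell,\theta]}\varepsilon_t\Big\|\ \vee\ \Big\|\sum_{t\in(\theta,\theta+\ell]}\varepsilon_t\Big\|\le\frac d{200}\max\Big(\ell,\frac{3\lambda}{d^2}\Big).
\]

\begin{lemma}\label{lem:events}
Each of $\Omega_0$ and $\mathcal E(\theta,d)$ has probability at least $1-\alpha_0/10$.
\end{lemma}
See Appendix~\ref{app:events} for the proof.

The next lemma compares two possible data vectors. Primes mark the quantities computed from the second one.

\begin{lemma}\label{lem:rigid}
Let $\mathbf x,\mathbf x'\in\Omega_0$, possibly equal.
\begin{enumerate}
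\item Homogeneous intervals are flat for $\mathbf x$. The core of a step of $\mathbf x$ is not flat for $\mathbf x'$.
\item If a frame of $\mathbf x$ and a frame of $\mathbf x'$ are anchored at a common point, then for $j=1,2,3$,
\[
|s_j-s_j'|<2\min(g_j,g_j'),\qquad\|u_j^\pm-u_j'^{\pm}\|\le\min(D_j,D_j')/100 .
\]
Consequently $D_j,D'_j$ differ by a factor of at most $1.02$, and $b_j,b'_j$ by a factor of at most $1.05$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:rigid} for the proof.

The following lemma is the key one. It assumes only that the observations are independent.

\begin{lemma}\label{lem:key}
For every integer $t_0$, there are a detached pair $\tS$ and an event $\Omega_1\subseteq\Omega_0$ with $\PP(\Omega_1)\ge1-0.4\,\alpha_0$ such that, on $\Omega_1$, every frame anchored at $t_0$ has segments exactly $\tS$, and each of its cuts straddles one of $\ts_0,\dots,\ts_\ks$.
\end{lemma}
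See Appendix~\ref{app:key} for the proof.

For power, a frame has to exist. Call $\ts_i$ \emph{detectable} if
\begin{equation}\label{eq:detect}
m_i\Delta_i^2\ge5\cdot10^8\,\log\frac{en}{\alpha_0m_i}.
\end{equation}
Up to its constant, this has the form of the optimal detection condition for Gaussian mean changes in \cite{VFLR}.

\begin{lemma}\label{lem:exist}
Let $\ts_i$ be detectable, and let $g_i^\star$ be the power of two with $m_i/12<g_i^\star\le m_i/6$. On $\Omega_0$, the interval $(\ts_i-2g^\star_i,\ts_i+2g^\star_i]$ is not flat. On $\Omega_0\cap\mathcal E(\ts_i,\Delta_i)$, moreover, $(\ts_i,g^\star_i)$ is a step, with $b\le1.01\,\lambda/\Delta_i^2$.
\end{lemma}
See Appendix~\ref{app:exist} for the proof.

\subsubsection{Theoretical analysis for attribution}

Define
\[
r^\star=\frac{11\,\lambda}{\min_{|i-i_0|\le1}\Delta_i^2}
=O\bigg(\frac{\log(e/\alpha_0)}{\min_{|i-i_0|\le1}\Delta_i^2}\bigg).
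\]
This quantity depends on neither $n$ nor $\ks$. It involves the jumps of the whole vector $X_t$, so the change in the block $Z_t$ may be arbitrarily weak.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent, and let $1\le i_0\le\ks-1$.
\begin{enumerate}
\item For every selection rule,
\[
\PP\big(\text{LCT rejects, its frame is anchored at $\ts_{i_0}$, and $\hS$ is null}\big)\le\alpha_0+\alpha_1 .
\]
\item With rule (R1), LCT is a test of $H_0^\phi$ with level $\alpha_0+\alpha_1$.
\item With rule (R1), if $\ts_0,\dots,\ts_\ks$ are detectable, LCT rejects with probability at least $\pi(r^\star)-\alpha_0$.
\item With rule (R2), suppose only that $\ts_{i_0-1},\ts_{i_0},\ts_{i_0+1}$ are detectable, and let $p=\PP(|\hat\tau-\ts_{i_0}|>m_{i_0}/6)$. Then LCT rejects with probability at least $\pi(r^\star)-\alpha_0-p$. Under $H_0^\phi$, it rejects with probability at most $\alpha_0+\alpha_1+p$.
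\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tS$ and $\Omega_1$ from Lemma~\ref{lem:key} with $t_0=\ts_{i_0}$.

\emph{Part 1.} On $\Omega_1$, the event in question implies that $\tS$ is null and $T(\tS)=1$. Apply Lemma~\ref{lem:detached}.

\emph{Part 2.} Work on $\Omega_1$. A frame of rank $i_0$ comes with $\ks+1$ disjoint intervals, counting its three cores. By Lemma~\ref{lem:rigid}, none is flat, so each straddles one of the $\ks+1$ points $\ts_0,\dots,\ts_\ks$. Hence each straddles exactly one, and the cores straddle $\ts_{i_0-1},\ts_{i_0},\ts_{i_0+1}$. The frame is therefore anchored at $t_0$. Its cuts lie in its cores, so by Lemma~\ref{lem:key} they straddle the same three points. Thus $\hS=\tS$ and $\tS^\pm\subseteq S^{\star\pm}$. Under $H_0^\phi$ this pair is null, and Lemma~\ref{lem:detached} applies.

\emph{Parts 3 and 4.} Work on $\Omega_2=\Omega_1\cap\bigcap_{|i-i_0|\le1}\mathcal E(\ts_i,\Delta_i)$, which has probability at least $1-\alpha_0$. By Lemmas~\ref{lem:exist} and~\ref{lem:rigid}, the three steps $(\ts_i,g_i^\star)$, $|i-i_0|\le1$, form a frame $F^\star$ anchored at $t_0$. Its segments are $\tS$. Each of its cuts straddles the corresponding $\ts_i$, and removes at most $5.3\cdot1.01\,\lambda/\Delta_i^2$ points on each side, by Lemma~\ref{lem:cut}. So $\tS$ is $r^\star$-accurate.

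In part 3, the intervals $(\ts_i-2g^\star_i,\ts_i+2g^\star_i]$, $0\le i\le\ks$, are disjoint and not flat. So $F^\star$ has rank $i_0$ and some frame is selected. By the proof of part 2, $\hS=\tS$.

In part 4, suppose also that $|\hat\tau-t_0|\le m_{i_0}/6<2g^\star_{i_0}$. Then $F^\star$ is anchored at $\hat\tau$, so some frame is selected. Comparing it with $F^\star$ in Lemma~\ref{lem:rigid} gives $|s_2-t_0|<2g_2$. It is thus anchored at $t_0$, and again $\hS=\tS$.

In both cases Lemma~\ref{lem:detached} gives the stated bounds.
\end{proof}

\begin{remark}[Unknown number of change-points]
Part 1 bounds, for each change-point, the probability of wrongly announcing that the block changes across the reported segments. It holds for any detector and any number of undetectable changes.

The hypothesis $H_0^\phi$ itself cannot be tested in that generality. If $|S^{\star-}|\ge2$, perturb the law of another block at the first point of $S^{\star-}$ by an arbitrarily small amount in total variation. This creates a new $i_0$-th change-point, at which $H_0^\phi$ is true. So a test valid for all $\ks$ has power at most its level. Hore and Ramdas \cite{HR} prove a related impossibility for upper confidence bounds on $\ks$.
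\end{remark}

\subsection{Block-wise post hoc attribution}

The segments do not depend on $\phi$, so one pair serves all blocks. Take any multiple testing procedure whose family-wise error rate, or false discovery rate, is at most $\alpha_1$ on two independent i.i.d.\ samples. Apply it to the segments of NIT, or of LCT with rule (R1). Its error rate is then at most $\alpha_0+\alpha_1$, for any number of blocks and any dependence that the procedure allows. To see this, repeat the proof of Lemma~\ref{lem:detached}, summing over pairs with $A^\pm\subseteq S^{\star\pm}$ and replacing $T(A)$ by the error indicator or the false discovery proportion.

\section{Comparison with benchmark procedures}\label{sec:bench}

\subsection{Setting}

Let $\ks=2$, with change-point $\tau\in\mathcal T=\{s\in\mathbb Z:n/4\le s\le3n/4\}$. Let $X_t=(Y_t,Z_t)\in\{-1,1\}\times\mathbb R$. The mean of $Y_t$ moves from $-\Delta/2$ to $\Delta/2$ at $\tau$, where $0<\Delta\le2$. We use the kernel $yy'$, so $\Delta_1=\Delta$, and we write $R=n\Delta^2$. The vector $Z=(Z_t)$ has law $\mathcal N(0,I_n)$ under the null and $\mathcal N(v_\tau,I_n)$ under the alternative, where
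\[
v_s(t)=\frac{\mathbf 1\{t>s\}-(n-s)/n}{\sqrt{s(n-s)/n}} .
\]
The dependence between $Y_t$ and $Z_t$ is arbitrary within each segment.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The oracle one-sided $z$-test is $H_\tau=\mathbf 1\{\langle v_\tau,Z\rangle>z_\alpha\}$, with power $\Phi(1-z_\alpha)$. The \emph{loss} of a test is this number minus its power.

A rejection probability $\psi(Z,\hat\tau)\in[0,1]$ is \emph{$\delta$-agnostic} if $\EE\psi(Z,\hat\tau)\le\alpha$ for every null law above, with any $\Delta$, and every estimator satisfying $|\hat\tau-\tau|\le\delta$ almost surely under that law. For $\delta<n/4$, Theorem~3 of \cite{OABP} shows that GTST is $\delta$-agnostic when $\delta_n=\delta$ and $\alpha_0+\alpha_1\le\alpha$. This holds for any two-sample test, any fixed grid step and any fixed valid lower bound on the segment lengths.

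\subsection{Results}

\begin{theorem}\label{thm:bench}
There are constants $c,C>0$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item Let $R\ge C$. LCT with rule (R1), the one-sided $z$-test, $\alpha_0=1/R$ and $\alpha_1=\alpha-1/R$ has level $\alpha$. Its loss is at most $C(\log R)/R$ under every alternative above.
\item Let $\delta$ be an integer with $1\le\delta\le n/30$. Every $\delta$-agnostic test has loss at least $c(\delta/n)^{2/3}$ at some $\tau\in\mathcal T$, even when it is given $\hat\tau=\tau$.
\item Let $\Delta\le1$ and $R\ge8$. Every level-$\alpha$ test has loss at least $c/R$ under some alternative above, even if $\Delta$ is known.
\item Let $\Delta\le1$, and let $r$ be an integer with $0\le r\le n/4-1$. If a data-driven pair is $r$-accurate with probability at least $1-\alpha_0$ under every null law with this $\Delta$, then $r+1\ge\Delta^{-2}\log(1/(4\alpha_0))$.
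\end{enumerate}
\end{theorem}
See Appendix~\ref{app:bench} for the proof.

Part 4, a standard two-point bound, shows that $r^\star$ has the optimal order. So removing the selection bias costs, up to a constant, no more observations than avoiding contamination does.

For fixed $\Delta$, LCT loses $O(n^{-1}\log n)$, whereas GTST loses at least $cn^{-2/3}$ with any radius allowed in part 2. A test based on $(Z,\hat\tau)$ that is valid for all detectors, such as the per-coordinate test of \cite{ARM}, is $\delta$-agnostic for $\delta=\lfloor n/30\rfloor$. Its worst-case loss therefore does not tend to zero. The same is true of odd/even hold-out. Conditionally on the detection half, the Neyman--Pearson lemma bounds its power by $\Phi(2^{-1/2}-z_\alpha)+o(1)$.

\section{Conclusion}\label{sec:concl}

Valid post hoc attribution needs neither a known localization radius nor a spacing assumption. Around detectable changes, deleting a number of observations that does not grow with $n$ lets any two-sample procedure behave as it would on fixed segments, up to $\alpha_0$.

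Three limitations remain. The constants of LCT were chosen to keep the proofs short and are too large for ordinary sample sizes, where NIT is preferable. A factor $\log R$ separates parts 1 and 3 of Theorem~\ref{thm:bench}. Finally, as in \cite{OABP}, the error bounds are unconditional and rely on independence over time.

\appendix
\section{Proofs of the Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Let $F$ be the maximum in the statement. Since $\EE\|\varepsilon_t\|^2\le1$, Doob's $L^2$ inequality gives $\EE F\le2\sqrt L$. The variable $F$ depends on at most $L$ observations, and changing one of them changes $F$ by at most $2$. The bounded differences inequality \cite{McD} gives $\PP(F>\EE F+u)\le e^{-u^2/(2L)}$ for $u\ge0$. Take $u=\sqrt{2L(z-4)}$, and note that $2+\sqrt{2(z-4)}\le\sqrt{3z}$ by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:nit}}\label{app:nit}
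Let $\tS$ be the pair produced by an ideal version of NIT, in which $\chi_I$ is replaced by $0$ for all homogeneous $I$. It equals $\hS$ on the stated event.

Fix disjoint non-homogeneous intervals $I_1,\dots,I_{\ks-1}$ in $(0,n]$, ordered from left to right. Then $I_j$ straddles $\ts_j$ and no other change-point. This gives $\tS^\pm\subseteq S^{\star\pm}$. By induction along the scan, the ideal version keeps exactly these intervals if and only if:
\begin{itemize}
\item $\chi_{I_j}=1$ for all $j$; and
\item $\chi_I=0$ for every other non-homogeneous $I$ that meets none of the $I_j$ scanned before it.
\end{itemize}
An interval $I$ in the second condition straddles some $\ts_j$, so it meets $I_j$. It is therefore scanned before $I_j$. Hence $|I|\le|I_j|$ and $I\subseteq3I_j$. Both conditions are thus determined by the observations in $U=\bigcup_j3I_j$.

For $A\ne(\varnothing,\varnothing)$, the event $\{\tS=A\}$ is a finite union of such events, each with $U$ disjoint from $A^-\cup A^+$. So $\tS$ is detached. \qed

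\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
Let $\nu_t=u^-$ for $t\le s$ and $\nu_t=u^+$ for $t>s$. Define $G$ by $G(s)=0$ and $G(t)-G(t-1)=\xi_t-\nu_t$. Then
\[
W(h,a)=(h-|a-s|)_+\,(u^+-u^-)+G(a+h)-2G(a)+G(a-h).
\]
By (S3) and \eqref{eq:b}, $\|G(t)\|\le0.03\,Db$ when $|t-s|\le3b$. For $(h,a)\in\mathcal B$, put $x=h/b$ and $d=|a-s|/b$. We obtain
\[
\Big|\frac{\|W(h,a)\|}{Db}-(x-d)_+\Big|\le0.12 ,
\]
and $(h,a)$ is active if and only if $\|W(h,a)\|/(Db)\ge\sqrt x$. Since $\sqrt x>0.12$, an active element satisfies
\begin{equation}\label{eq:active}
0\le d\le x-\sqrt x+0.12 .
\end{equation}
Conversely, $(h,s)\in\mathcal B$ is active as soon as $x-\sqrt x\ge0.12$.

The function $x-\sqrt x$ increases for $x\ge1/2$. It is below $-0.13$ at $0.7$, above $0.12$ at $1.24$, and below $0.14$ at $1.25$. As $b\ge100$, some integer $h$ satisfies $1.24\,b\le h\le1.25\,b$, and $(h,s)$ is active. So $\hat h\le1.25\,b$. Then \eqref{eq:active} gives $\hat h\ge0.7\,b$ and $|\hat a-s|\le0.3\,b$. The last assertion follows from these bounds and \eqref{eq:b}. \qed

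\subsection{Proof of Lemma~\ref{lem:events}}\label{app:events}
At most $2n/g$ cells of length $g$ meet $(0,n]$, and the others carry no noise. Lemma~\ref{lem:conc} with $L=g$ and $z=\gamma+2\log(n/g)$ gives
\[
\PP(\Omega_0^c)\le\sum_g\frac{2n}g\,e^{4-\gamma}\frac{g^2}{n^2}\le4e^{4-\gamma}\le\alpha_0/10 .
\]
For $\mathcal E(\theta,d)$, let $L_j=2^j\cdot3\lambda/d^2$. For $j\ge1$, apply Lemma~\ref{lem:conc} on each side of $\theta$ with $L=L_j$ and $z=2^{j-1}\gamma$. The total failure probability is at most $2\sum_{j\ge1}e^{4-2^{j-1}\gamma}\le4e^{4-\gamma}$. Otherwise, all the sums of length at most $L_j$ have norm at most
\[
\sqrt{3L_j2^{j-1}\gamma}=\frac{dL_j}{\sqrt{2\cdot10^5}}\le\frac{dL_j}{400}.
\]
Given $\ell$, the least $j\ge1$ with $\ell\le L_j$ satisfies $L_j\le2\max(\ell,L_0)$. This gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
\emph{Part 1.} The first assertion is immediate from the definition of $\Omega_0$. For every cell $B$ we also have
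\begin{equation}\label{eq:two}
\|\bar\xi_B-\bar\xi'_B\|\le2w(|B|).
\end{equation}
The two cells defining $u^\pm$ lie in the core. Their averages under $\mathbf x'$ are at distance at least $D-4w(g)>2w(g)$. So the core is not flat for $\mathbf x'$.

\emph{Part 2.} We first prove the inequalities for any step $(s,g)$ of $\mathbf x$ and any step $(s',g')$ of $\mathbf x'$ whose cores meet. By symmetry assume $g\le g'$. Then $|s-s'|<2g+2g'$, so the core of $(s,g)$ lies in $(s'-6g',s'+6g']$. By part 1 and (S2), it lies in neither half of that interval. Hence $|s-s'|<2g$.

It follows that $(s+2g,s+4g]$ lies in both $(s,s+6g]$ and $(s',s'+6g']$. It contains a cell $B$ of length $g$. Using (S2) twice and \eqref{eq:two},
\[
\|u^+-u'^+\|\le\|u^+-\bar\xi_B\|+\|\bar\xi_B-\bar\xi'_B\|+\|\bar\xi'_B-u'^+\|\le6w(g)\le0.006\,D .
\]
A cell in $(s-4g,s-2g]$ gives the same bound for $u^-$. So $D'\ge0.988\,D$, and $0.006\,D\le\min(D,D')/100$. The ratio bounds follow from $|D-D'|\le0.02\min(D,D')$.

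It remains to show that corresponding cores of the two frames meet. The middle cores do by assumption, so $|s_2-s_2'|<2\min(g_2,g_2')$.

For the third steps, assume $s_3\le s_3'$ by symmetry. We have $s_3-2g_3\ge s_2+2g_2>s_2'$. By part 1, the core of $(s_3,g_3)$ is not contained in $(s_2',s_3']$, which is flat for $\mathbf x'$. Hence $s_3+2g_3>s_3'$, and both third cores contain $s_3'$.

For the first steps, assume $s_1\ge s_1'$. We have $s_1+2g_1\le s_2-2g_2<s_2'$. Since $(s_1',s_2']$ is flat for $\mathbf x'$, we get $s_1-2g_1<s_1'$, and both first cores contain $s_1'$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
Let $\mathcal F$ be the collection of all frames anchored at $t_0$, over all data vectors in $\Omega_0$. This collection is not random. If it is empty, take $\Omega_1=\Omega_0$ and $\tS=(\varnothing,\varnothing)$. Assume that it is not.

\medskip\noindent\textbf{(1) Deterministic reference points.}
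Fix $j\in\{1,2,3\}$, which we omit from the notation until (4). Among the $j$-th steps of frames in $\mathcal F$, fix one with the smallest $g$, together with its data vector. Denote its quantities by $s^\circ,g^\circ,u^{\circ\pm},D^\circ,b^\circ$. Define the affine function
\[
f(u)=\Big\langle u-\frac{u^{\circ+}+u^{\circ-}}2,\ \frac{u^{\circ+}-u^{\circ-}}{D^\circ}\Big\rangle .
\]
It is $1$-Lipschitz, and $f(u^{\circ\pm})=\pm D^\circ/2$. Let $\theta$ be the smallest minimizer of
\[
a\longmapsto\sum_{t\in(s^\circ-3g^\circ,\,a]}f(\mu_t)\quad\text{over integers $a$ with }|a-s^\circ|\le3g^\circ .
\]
All these objects are deterministic. Let $\Omega_1$ be the intersection of $\Omega_0$ with the three events $\mathcal E(\theta,D^\circ)$, one for each $j$. Lemma~\ref{lem:events} gives $\PP(\Omega_1)\ge1-0.4\,\alpha_0$.

\medskip\noindent\textbf{(2) Every step is close to its reference point.}
Suppose that the data lie in $\Omega_1$, and let $(s,g)$ be the $j$-th step of any frame anchored at $t_0$. Put $\ell=|s-\theta|$. By Lemma~\ref{lem:rigid} and the minimality of $g^\circ$, we have $|s-s^\circ|<2g^\circ$ and $\ell<5g^\circ\le6g$. The same lemma gives
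\[
f(u^+)\ge0.49\,D^\circ,\qquad f(u^-)\le-0.49\,D^\circ,\qquad D\max(\ell,3b)\le1.02\,D^\circ\max(\ell,3b^\circ),
\]
where the last bound uses $Db=\lambda/D$.

If $s<\theta$, write $\mu_t=u^++(\xi_t-u^+)-\varepsilon_t$. The minimizing property of $\theta$, then (S3) and $\mathcal E(\theta,D^\circ)$, give
\[
0\ge\sum_{t\in(s,\theta]}f(\mu_t)\ge0.49\,D^\circ\ell-(0.0102+0.005)\,D^\circ\max(\ell,3b^\circ).
\]
If $s>\theta$, the same argument with $u^-$ gives
\[
0\le\sum_{t\in(\theta,s]}f(\mu_t)\le-0.49\,D^\circ\ell+0.0152\,D^\circ\max(\ell,3b^\circ).
\]
In all cases $0.49\,\ell\le0.0152\max(\ell,3b^\circ)$, and therefore
\begin{equation}\label{eq:close}
|s-\theta|\le b^\circ/10 .
\end{equation}
With \eqref{eq:b}, this yields $|\theta-s^\circ|<3g^\circ$. So the smallest minimizer $\theta$ is interior, and $f(\mu_\theta)<0\le f(\mu_{\theta+1})$. Thus $\mu_\theta\ne\mu_{\theta+1}$, and $\theta$ is one of $\ts_0,\dots,\ts_\ks$.

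\medskip\noindent\textbf{(3) The cut does not depend on the step.}
Define the deterministic sets
\[
\mathcal B^\circ=\{(h,a)\in\mathbb Z^2:0.6\,b^\circ\le h\le1.5\,b^\circ,\ |a-\theta|\le b^\circ/2\},\qquad N=(\theta-2b^\circ,\theta+2b^\circ].
\]
Recall that $b$ and $b^\circ$ differ by a factor of at most $1.05$. By \eqref{eq:close}, every $(h,a)\in\mathcal B^\circ$ satisfies $0.57\,b\le h\le1.58\,b$ and $|a-s|\le0.63\,b$. So $\mathcal B^\circ\subseteq\mathcal B$. On the other hand, Lemma~\ref{lem:cut} gives
\[
0.66\,b^\circ\le\hat h\le1.32\,b^\circ,\qquad|\hat a-\theta|\le0.42\,b^\circ .
\]
So the first active element of $\mathcal B$ belongs to $\mathcal B^\circ$. It is therefore the first active element of $\mathcal B^\circ$, and that element is a function of $(\xi_t)_{t\in N}$ alone. Since $4\hat h\ge2b^\circ+|\hat a-\theta|$, the cut contains $N$. In particular it straddles $\theta$.

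\medskip\noindent\textbf{(4) The detached pair.}
For arbitrary data, let $(\tilde h_j,\tilde a_j)$ be the first active element of $\mathcal B^\circ_j$, if any, and let $J_j=(\tilde a_j-4\tilde h_j,\tilde a_j+4\tilde h_j]$. Suppose that $J_1,J_2,J_3$ exist, are disjoint, are in this order, and satisfy $N_j\subseteq J_j$. Then let $\tS$ consist of the two gaps between them, intersected with $(0,n]$. Otherwise let $\tS=(\varnothing,\varnothing)$.

The pair $\tS$ is a function of the observations in the deterministic set $N_1\cup N_2\cup N_3$, and it never meets that set. So it is detached. By (3), on $\Omega_1$ every frame anchored at $t_0$ has cuts $J_1,J_2,J_3$, and these satisfy the conditions above. Its segments are thus $\tS$. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
Condition \eqref{eq:detect} forces $m_i\ge12$, so $g=g_i^\star$ is a cell length. We have
\[
w(g)^2\le\frac{36}{m_i}\Big(\gamma+2\log\frac{12n}{m_i}\Big)\le\frac{468}{m_i}\log\frac{en}{\alpha_0m_i}\le\frac{\Delta_i^2}{1002^2}.
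\]
Let $s=\ts_i$. The intervals $(s-6g,s]$ and $(s,s+6g]$ are homogeneous, so (S2) holds on $\Omega_0$. On that event, $u^-$ and $u^+$ are also within $w(g)$ of $\mu_s$ and $\mu_{s+1}$. Hence $D\ge\Delta_i-2w(g)\ge1000\,w(g)$. This proves (S1), and shows that $(s-2g,s+2g]$ is not flat. It also gives $|D-\Delta_i|\le D/500$, whence $b\le1.01\,\lambda/\Delta_i^2$.

If $\mathcal E(s,\Delta_i)$ holds as well, each sum in (S3) has norm at most
\[
\frac{\Delta_i}{200}\max\Big(\ell,\frac{3\lambda}{\Delta_i^2}\Big)+\ell\,w(g)
\le\frac{1.003\,D}{200}\max(\ell,3b)+\frac{D\ell}{1000}\le\frac D{100}\max(\ell,3b).
\]
This is (S3). \qed

\section{Additional proofs}\label{app:bench}

We prove Theorem~\ref{thm:bench}.

\subsection{The upper bound (part 1)}
We have $m_i\ge n/4$ and $\Delta_i\ge\Delta/2$ for $i=0,1,2$. With $\alpha_0=1/R$, condition \eqref{eq:detect} therefore holds for large $R$, and $\eta:=4r^\star/n=O((\log R)/R)$. The $z$-test has level $\alpha_1$ under the null laws of the benchmark, which is all that Lemma~\ref{lem:detached} uses. So LCT has level $\alpha$.

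The jump of $v_\tau$ is $(1/\tau+1/(n-\tau))^{1/2}$. An $r^\star$-accurate pair retains a fraction at least $1-\eta$ of each segment. On such a pair, the $z$-statistic has variance $1$ and mean at least $\sqrt{1-\eta}\ge1-\eta$. By Theorem~\ref{thm:main}, the power is at least $\Phi(1-\eta-z_{\alpha-1/R})-1/R$. Since $\Phi$ is Lipschitz and $z_{\alpha-1/R}-z_\alpha=O(1/R)$, the claim follows. \qed

\subsection{The lower bounds (parts 2--4)}
Take $Y$ independent of $Z$. Let $Q_s$ be the law of $Y$ when $\tau=s$, and let $\EE_0$ denote expectation under the null. We use three facts.

\medskip\noindent\textbf{(a) A test with small loss is close to the oracle.}
Let $\tau=s$, and let $\psi$ have level $\alpha$ and loss at most $\epsilon>0$. Put $\mathcal L=\exp(\langle v_s,Z\rangle-1/2)$ and $\omega=\exp(z_\alpha-1/2)$. Since $H_s=\mathbf 1\{\mathcal L>\omega\}$,
\[
\epsilon\ge\EE_0[\mathcal L(H_s-\psi)]=\EE_0\big[|\mathcal L-\omega|\,|H_s-\psi|\big]+\omega(\alpha-\EE_0\psi).
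\]
Both terms are nonnegative. The null density of $\mathcal L$ is at most $e/\sqrt{2\pi}<3/2$. Splitting according to whether $|\mathcal L-\omega|\le\sqrt\epsilon$, we get
\begin{equation}\label{eq:np}
\EE_0\psi\ge\alpha-\epsilon/\omega,\qquad\EE_0|H_s-\psi|\le4\sqrt\epsilon .
\end{equation}

\noindent\textbf{(b) Oracle tests at different locations differ.}
For $s<s'$ in $\mathcal T$, direct computation gives $\rho:=\langle v_s,v_{s'}\rangle=\sqrt{s(n-s')/(s'(n-s))}$, so $1-\rho^2\ge(s'-s)/n$. Plackett's identity \cite{Pla} states that, for standard bivariate normal variables $(V,V')$, the derivative of $\PP(V>z,V'>z)$ in the correlation equals their density at $(z,z)$. Hence
\begin{equation}\label{eq:far}
\EE_0|H_s-H_{s'}|=\frac1\pi\int_\rho^1\frac{e^{-z_\alpha^2/(1+u)}}{\sqrt{1-u^2}}\,du\ge c_1\sqrt{\frac{s'-s}n},\qquad c_1=\frac{e^{-z_\alpha^2}}\pi .
\end{equation}

\noindent\textbf{(c) Nearby locations are hard to distinguish.}
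For $\Delta\le1$, the Kullback--Leibler divergence between the two laws of $Y_t$ is $\frac\Delta2\log\frac{2+\Delta}{2-\Delta}\le\Delta^2$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ \cite[Lemma~2.6]{Tsy} then gives
\begin{equation}\label{eq:bh}
\int\min(dQ_s,dQ_{s+\ell})\ge\tfrac12e^{-\ell\Delta^2}.
\end{equation}

Below, $s_0=\lceil n/4\rceil$. In each of the three parts $n\ge4$, so $s_0+\ell\in\mathcal T$ for all integers $0\le\ell\le n/4$.

\medskip\noindent\emph{Part 2.} Write $\psi_s=\psi(Z,s)$. Suppose that, for every $s\in\mathcal T$, the loss of $\psi_s$ at $\tau=s$ is at most $\epsilon>0$. Let $s,s+\delta\in\mathcal T$. When $\Delta=2$, the sequence $Y$ reveals $\tau$. A detector may then report whichever of $\tau$ and $\tau+\delta$ makes $\psi$ larger, and its error is at most $\delta$. So $\EE_0\max(\psi_s,\psi_{s+\delta})\le\alpha$. With \eqref{eq:np},
\[
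\EE_0|\psi_s-\psi_{s+\delta}|=2\EE_0\max(\psi_s,\psi_{s+\delta})-\EE_0\psi_s-\EE_0\psi_{s+\delta}\le2\epsilon/\omega .
\]
Let $x=\delta/n$ and $q=\lceil x^{-1/3}\rceil\le2x^{-1/3}$. Then $q\delta\le2x^{2/3}n\le n/4$. Sum the last bound along $s_0,s_0+\delta,\dots,s_0+q\delta$, and use \eqref{eq:np} at the two ends. With \eqref{eq:far}, this gives
\[
c_1x^{1/3}\le\EE_0|H_{s_0}-H_{s_0+q\delta}|\le8\sqrt\epsilon+4x^{-1/3}\epsilon/\omega .
\]
One of the two terms on the right is at least $c_1x^{1/3}/2$. In either case $\epsilon\ge cx^{2/3}$.

\medskip\noindent\emph{Part 3.} Let $\ell=\lceil\Delta^{-2}\rceil\le2n/R\le n/4$. Suppose that a level-$\alpha$ test $\psi(Y,Z)$ has loss at most $\epsilon>0$ at $s_0$ and at $s_0+\ell$. Apply \eqref{eq:np} at both points, and integrate $Y$ against the measure $\min(Q_{s_0},Q_{s_0+\ell})$. Its mass is at least $e^{-2}/2$ by \eqref{eq:bh}. The triangle inequality gives
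\[
\tfrac12e^{-2}\,\EE_0|H_{s_0}-H_{s_0+\ell}|\le8\sqrt\epsilon .
\]
By \eqref{eq:far}, $\epsilon\ge c\ell/n\ge c/R$.

\medskip\noindent\emph{Part 4.} If $\hS$ is $r$-accurate, then $\hS^-$ is nonempty and $\tau-r\le\max\hS^-\le\tau$. These ranges are disjoint for $\tau=s_0$ and $\tau=s_0+r+1$. So the two null laws can be distinguished with total error at most $2\alpha_0$. They give the same law to $Z$, so \eqref{eq:bh} yields $2\alpha_0\ge\frac12e^{-(r+1)\Delta^2}$. \qed

\begin{thebibliography}{99}\small
\bibitem{AKM} I. Andrews, T. Kitagawa and A. McCloskey. Inference after estimation of breaks. \emph{J. Econometrics} 224, 2021.
\bibitem{BP} J. Bai and P. Perron. Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 1998.
\bibitem{NOT} R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 2019.
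\bibitem{BB} R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1994.
\bibitem{ART} X. Cui, H. Geng, G. Wang, Z. Wang and C. Zou. ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. \emph{J. R. Stat. Soc. B}, 2026. arXiv:2501.04475.
\bibitem{SMUCE} K. Frick, A. Munk and H. Sieling. Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem{NSP} P. Fryzlewicz. Narrowest Significance Pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{GA} D. Garreau and S. Arlot. Consistent change-point detection with kernels. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{HR} R. Hore and A. Ramdas. Distribution-free inference on the number of changepoints. arXiv:2609.08234, 2026.
\bibitem{JFW} S. Jewell, P. Fearnhead and D. Witten. Testing for a change in mean after changepoint detection. \emph{J. R. Stat. Soc. B} 84, 2022.
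\bibitem{TUNE} Y. Jia, J. Liu, G. Wang, Z. Wang and C. Zou. TUNE: Algorithm-agnostic inference after changepoint detection. arXiv:2409.15676, 2024.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{OABP} D.-E. Ouerfelli, S. Arlot, K. Bleakley and P. Pamphile. Post hoc inference for component attribution in multivariate change-point detection. arXiv:2607.14814, 2026.
\bibitem{ARM} C. Peng, M. Wu, Q. Yan, D. Chen and Z. Shen. ARM: Detector-agnostic changepoint attribution with finite-sample error control. arXiv:2608.01691, 2026.
\bibitem{Pla} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 1954.
\bibitem{Roz} Yu. A. Rozanov. \emph{Markov Random Fields}. Springer, 1982.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
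\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 2023.
\bibitem{POIS} Z. Wei, Y. Bao, H. Ren and N. Chen. Interval localization for multiple change-points with error rate control. arXiv:2610.10271, 2026.
\bibitem{ZF} T. Zrnic and W. Fithian. Locally simultaneous inference. \emph{Ann. Statist.} 52, 2024.
\end{thebibliography}

\end{document}
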